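# The Restricted Isometry Property by Averaging: A Short Proof for Random-Phase Sampling of Low-Rank Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop estimation of a low-rank millimeter wave channel relies on sampling signals that preserve the energy of low-rank matrices. Zhang, Kim, Love, and Perrins stated a concentration bound and a restricted isometry property (RIP) for random-phase sampling, and argued for both by treating the sampling entries as independent. For independent entries, we give a short, self-contained proof with better constants. One average over the two factors of a low-rank matrix replaces the covering argument. We also show that independence cannot be dropped: for the rank-one sampling matrices of a hybrid array, the stated theorem is false. For those matrices, the same average proves the lower half of the RIP with an order-optimal number of channel uses, which suffices to bound the estimation error.

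## I. Introduction

A hybrid millimeter wave receiver sees its channel only through a few phase-shifted combinations of the antenna signals. Since the channel matrix has low rank, one hopes to estimate it from a number of observations proportional to its degrees of freedom. The restricted isometry property (RIP) is the usual way to certify this [2], [3]. The main theorem of Zhang, Kim, Love, and Perrins [1, Theorem 3] asserts a concentration bound and the RIP for sampling signals with random phases.

The argument in [1] has three stages. It first claims that the sampling entries are independent. It then compares their moments with those of random signs, in order to use the estimates of Achlioptas [4]. Finally, it invokes the covering theorem of Candès and Plan [3]. Shorter proofs of concentration are known, e.g., [5]. The passage from one matrix to all low-rank matrices has also been made by chaining [6] and by norming sets [7], [8], but each of these needs a separate estimate of the size of the low-rank set.

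In this paper, we make that passage with a four-term identity and a ratio of volumes. The first stage of [1] is incorrect, so our results distinguish two models.

- For independent phases, the model that the proof in [1] analyzes, we prove both assertions with better constants and without any outside result. Section IV contains the whole proof.
- For the rank-one design that [1] defines, the concentration bound is false, and the RIP fails for every realization unless the number of observations exceeds half the number of channel entries. The theorem therefore cannot be proved in its literal form.
- For that design, we prove the lower isometry bound and recover the estimation error bound of [1, Theorem 4], under a corrected sampling condition and with one corrected constant.

Our averaging is a form of the PAC-Bayesian smoothing used by Audibert and Catoni [9] and Oliveira [10]. The closest argument we know is that of Zhivotovskiy [11, Proposition 2], who controls a sample covariance matrix by averaging a bilinear form over shifted balls. Barvinok [12] bounds the maxima of polynomials by their moments in a related spirit. The step added here is to smooth the two factors of a worst-case low-rank matrix, so that the smoothing error is a small fraction of the RIP constant itself.

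Section II fixes the models and recalls the theorem. Section III gives the counterexamples, and Section IV proves the RIP. Section V treats the rank-one design, and Section VI concludes.

*Notations:* We write $A^*$, $\|A\|$, and $\|A\|_F$ for the conjugate transpose, spectral norm, and Frobenius norm of $A$. Vector norms are Euclidean. A *phase vector* has independent entries, each uniform on the complex unit circle.

## II. System Model

### A. Signal Model

A channel $H\in\mathbb C^{N_r\times N_t}$ is sampled by matrices $X_1,\dots,X_M$ with unit-modulus entries. The normalized sampling map of [1] is

$$[\hat{\mathcal A}(H)]_m=M^{-1/2}\operatorname{tr}(X_m^*H),\qquad m=1,\dots,M. \tag{1}$$

We consider two distributions.

- *Independent model:* the $MN_rN_t$ entries of $X_1,\dots,X_M$ form one phase vector. This is the hypothesis of [1, Theorem 2], from which [1, Theorem 3] is deduced.
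- *Rank-one model:* there are $K$ channel uses and $N$ radio frequency chains, and $M=KN$. The sampling matrices are $w_{k,i}f_k^*$ for $k\le K$ and $i\le N$, where the $w_{k,i}\in\mathbb C^{N_r}$ and $f_k\in\mathbb C^{N_t}$ are independent phase vectors. This is the sounding design of [1].

### B. Restricted Isometry Property

Fix $1\le L\le\min(N_r,N_t)$ and put $D=L(N_r+N_t)$. Let $\mathcal R$ be the set of matrices with rank at most $L$ and Frobenius norm at most one. The distortion and the RIP constant are

$$Q(H)=\|\hat{\mathcal A}(H)\|^2-\|H\|_F^2,\qquad \delta_L=\max_{H\in\mathcal R}|Q(H)|. \tag{2}$$

Theorem 3 of [1] makes two assertions for $0<\alpha,\delta<1$. The first is that every fixed $H\ne0$ obeys

$$\Pr\big(|Q(H)|\ge\alpha\|H\|_F^2\big)\le 2e^{-M(\alpha^2/4-\alpha^3/6)}. \tag{3}$$

The second is that $M\ge CL(N_r+N_t+1)$ implies

$$\Pr(\delta_L\le\delta)>1-2e^{-qM},\qquad q=\frac{\alpha^2}{4}-\frac{\alpha^3}{6}-\frac{\ln(36\sqrt2/\delta)}{C}. \tag{4}$$

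It is printed with $C=2$, for which $q<0$ and (4) holds trivially. The informative version, which comes from the covering argument of [3], takes $\alpha=\delta/2$ and lets $C$ be large. We prove that version for every $C>0$.

### C. Outline of the Technique

The proof in [3] builds a net for each of the three factors of the singular value decomposition and takes a union bound. To extend the bound beyond the net, it splits a rank-$2L$ error into two rank-$L$ matrices and derives the upper and lower isometry bounds in turn. The recent treatment in [8] also starts from a net and a splitting of differences, while [7] uses a theorem on norming sets of algebraic varieties.

We compare the worst matrix with a single random matrix whose distribution does not depend on the sampling map. Fubini's theorem then reduces the RIP to the estimate for a fixed matrix. Both isometry bounds follow at once.

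## III. Rank-One Sampling Signals

Lemma 1 of [1] claims that the entries of $X=wf^*$ are independent. Each entry is uniform on the circle, but $X_{11}X_{22}=X_{12}X_{21}$. This dependence changes the conclusion.

**Proposition 1.** *In the rank-one model, the following hold.*

*(a) Every realization has $\delta_L\ge N_rN_t/M-1$.*

*(b) If $K<N_t$, then $\hat{\mathcal A}$ vanishes on some rank-one matrix.*

*(c) If $27(N_r+N_t+1)\le M\le N_rN_t/24$, then (3) fails for $\alpha=1/2$ and a fixed rank-one matrix.*

*Proof:* For (a), take $H=w_{1,1}f_1^*/\sqrt{N_rN_t}$, which has norm one. The first observation alone contributes $N_rN_t/M$ to $\|\hat{\mathcal A}(H)\|^2$.

For (b), take $H=uv^*$ with $u,v\ne0$ and $v$ orthogonal to every $f_k$.

For (c), let every entry of $H$ equal $1/\sqrt{N_rN_t}$. With probability $3^{-(N_r+N_t)}$, all entries of $w_{1,1}$ and $f_1$ have real part at least $1/2$. On this event,

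$$\|\hat{\mathcal A}(H)\|^2\ge \frac{|w_{1,1}^*Hf_1|^2}{M}\ge\frac{N_rN_t}{16M}\ge\frac32 .$$

The right side of (3) is $2e^{-M/24}$, which is less than $3^{-(N_r+N_t)}$ because $e^{27/24}>3$. ∎

*Remark 1:* For each fixed $N$, the range in (c) contains multiples of $N$ once both arrays are large enough. Part (a) already applies to the simulations in [1]: with $N_r=36$, $N_t=144$, $N=4$, and $K=384$, it gives $\delta_L\ge2.375$. The obstruction in (a) is known for rank-one measurements; see Cai and Zhang [13] and McRae [14]. It also shows that the sampling constant in [15, Theorem 2], which concerns $N=1$, cannot be independent of the dimensions.

## IV. Restricted Isometry Property

### A. Preliminaries

We need one scalar estimate. Its moment bound is the classical Khintchine inequality for random phases and even exponents.

**Lemma 1.** *Let $\xi$ be a phase vector, let $\|x\|\le1$, and put $Y=|x^*\xi|^2$. Then $EY=\|x\|^2$, $EY^u\le u!$ for all integers $u\ge0$, and*

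$$Ee^{t(Y-\|x\|^2)}\le e^{t^2},\qquad |t|\le1/2. \tag{5}$$

*Proof:* By scaling, assume $\|x\|=1$. Expand $(x^*\xi)^u$ by the multinomial theorem. Distinct monomials in $\xi$ are orthonormal, and each multinomial coefficient is at most $u!$. Hence

$$EY^u=\sum_{p_1+p_2+\cdots=u}\binom{u}{p}^2\prod_n|x_n|^{2p_n}\le u!\Big(\sum_n|x_n|^2\Big)^u=u!,$$

with equality for $u=1$. For $0\le t\le1/2$, this gives $Ee^{tY}\le(1-t)^{-1}\le e^{t+t^2}$. For $t<0$, the inequality $e^{tY}\le1+tY+t^2Y^2/2$ gives $Ee^{tY}\le1+t+t^2\le e^{t+t^2}$. ∎

### B. RIP Proof

Consider the convex body

$$\mathcal B=\{(U,V)\in\mathbb C^{N_r\times L}\times\mathbb C^{N_t\times L}:\ \|U\|\le1,\ \|V\|_F\le1\},$$

which has real dimension $2D$. The products $UV^*$ with $(U,V)\in\mathcal B$ are exactly the matrices in $\mathcal R$. Indeed, $\|UV^*\|_F\le\|U\|\|V\|_F$. Conversely, given $H\in\mathcal R$, choose $U$ with orthonormal columns whose span contains the range of $H$, and set $V=H^*U$.

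Let $E_{\mathcal B}$ denote the average over a uniformly distributed $(U,V)\in\mathcal B$.

**Lemma 2.** *For every linear map $\hat{\mathcal A}$ and every $s\ge0$,*

$$e^{s\delta_L/2}\le49^D\,E_{\mathcal B}\,e^{s|Q(UV^*)|}. \tag{6}$$

*Proof:* For $(U_0,V_0)\in\mathcal B$, set

$$\tilde U=\frac{6U_0+U}{7},\qquad \tilde V=\frac{6V_0+V}{7}.$$

This pair is uniform on a copy of $\mathcal B$ scaled by $1/7$, which lies inside $\mathcal B$ by convexity. The ratio of the volumes is $7^{2D}$, so every measurable $g\ge0$ satisfies

$$E_{\mathcal B}\,g(\tilde U\tilde V^*)\le49^D\,E_{\mathcal B}\,g(UV^*). \tag{7}$$

Next, $49\,\tilde U\tilde V^*=36U_0V_0^*+6UV_0^*+6U_0V^*+UV^*$. For signs $a,b\in\{\pm1\}$, the substitution $(U,V)\mapsto(aU,bV)$ preserves the uniform distribution and multiplies these four terms by $1,a,b,ab$. Averaging over the signs therefore removes all cross terms of the quadratic form $Q$:

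$$49^2E_{\mathcal B}Q(\tilde U\tilde V^*)=36^2Q(U_0V_0^*)+E_{\mathcal B}\big[36Q(UV_0^*)+36Q(U_0V^*)+Q(UV^*)\big]. \tag{8}$$

Now choose $(U_0,V_0)$ with $|Q(U_0V_0^*)|=\delta_L$. The three matrices in the bracket belong to $\mathcal R$, so

$$E_{\mathcal B}|Q(\tilde U\tilde V^*)|\ge\frac{1296-73}{2401}\,\delta_L\ge\frac{\delta_L}{2}.$$

Jensen's inequality and (7) with $g=e^{s|Q|}$ give (6). ∎

The main theorem follows from the two lemmas.

**Theorem 1.** *In the independent model, for every $M\ge1$, every $H\ne0$, and $0<\alpha,\delta<1$,*

$$\Pr\big(|Q(H)|\ge\alpha\|H\|_F^2\big)\le2e^{-M\alpha^2/4}, \tag{9}$$

$$\Pr(\delta_L\ge\delta)\le2\cdot49^{L(N_r+N_t)}\,e^{-M\delta^2/16}. \tag{10}$$

*Proof:* Let $\|H\|_F\le1$ and $0\le t\le1/2$. Then $MQ(H)$ is a sum of $M$ independent copies of $Y-\|x\|^2$ with $x=\operatorname{vec}(H)$. Lemma 1 and $e^{|z|}\le e^z+e^{-z}$ give

$$Ee^{tM|Q(H)|}\le2e^{Mt^2}.$$

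Markov's inequality with $\|H\|_F=1$ and $t=\alpha/2$ proves (9). By Lemma 2 and Fubini's theorem,

$$Ee^{tM\delta_L/2}\le49^DE_{\mathcal B}\,E\,e^{tM|Q(UV^*)|}\le2\cdot49^De^{Mt^2}.$$

Markov's inequality with $t=\delta/4$ proves (10). ∎

*Remark 2:* The bound (9) implies (3). Since $49<36\sqrt2$, the condition $M\ge CL(N_r+N_t+1)$ gives $49^D<(36\sqrt2/\delta)^{M/C}$. Thus (10) implies (4) with $\alpha=\delta/2$ for every $C>0$. Since $49<e^4$, it also gives

$$M\ge128\,\delta^{-2}L(N_r+N_t)\quad\Longrightarrow\quad\Pr(\delta_L<\delta)\ge1-2e^{-M\delta^2/32}.$$

This removes the factor $\ln(1/\delta)$ that (4) requires. The order $D/\delta^2$ is known for sub-Gaussian sampling; for example, [6] obtains it for Gaussian sampling by chaining.

*Remark 3:* The threshold $M=2L(N_r+N_t+1)$ is too small for the RIP even in the independent model. Fix $L$, let $N_r=N_t\to\infty$, and restrict $\hat{\mathcal A}$ to matrices supported on the first $L$ rows. The restriction is an $M\times LN_t$ matrix with i.i.d. centered entries of variance $1/M$, and $LN_t/M\to1/4$. By the Marchenko–Pastur law [16], its squared singular values have a limiting distribution with support $[1/4,9/4]$. Hence $\Pr(\delta_L<1)\to0$.

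## V. Estimation Error Analysis for Rank-One Sampling

### A. Lower Isometry

Proposition 1(a) obstructs only the upper half of the RIP. The lower half holds for the design of [1], although $N$ observations share each transmit vector. For independent rank-one measurements, which correspond to $N=1$, related lower bounds appear in [13], [14].

**Theorem 2.** *In the rank-one model, let $0<\delta<1$ and $t=\delta/120$. Suppose that*

$$K\ge\frac4{t^2}\max\Big\{N_t,\ \frac{L(N_r+N_t)}N\Big\}. \tag{11}$$

*Then, with probability at least $1-6e^{-Kt^2}$, every $H$ of rank at most $L$ satisfies*

$$\|\hat{\mathcal A}(H)\|^2\ge(1-\delta)\|H\|_F^2. \tag{12}$$

*Proof:* See the Appendix.

*Remark 4:* For fixed $\delta$, both terms in (11) are necessary up to a constant factor. Proposition 1(b) forces $K\ge N_t$. Injectivity on matrices supported on $L$ fixed rows, or on $L$ fixed columns, forces $KN\ge L\max(N_r,N_t)$. In particular, adding radio frequency chains cannot keep the overhead of this design bounded as $N_t$ grows, contrary to [1, Remark 1]. The constant in (11) is not optimized and is too large to serve as a design rule.

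### B. Estimation Error Bound

Let $\mathcal A_{\mathcal S}=\sqrt{M/(N_rN_t)}\,\hat{\mathcal A}$, and let $y=\mathcal A_{\mathcal S}(H)+\tilde n$ be the noisy observations. The estimator $\hat H$ of [1] minimizes $\|y-\mathcal A_{\mathcal S}(G)\|$ subject to $\operatorname{rank}G\le d$ and $\|G\|_F^2\le\beta$. Let $H_d$ be a best rank-$d$ approximation of $H$, and assume $\|H_d\|_F^2\le\beta$.

**Corollary 1.** *Suppose that (12) holds for all matrices of rank at most $2d$, as provided by Theorem 1 or Theorem 2 with $L=\min(2d,N_r,N_t)$. Then*

$$\|\hat H-H_d\|_F^2\le\min\Big\{\frac{4N_rN_t\,\|\mathcal A_{\mathcal S}(H-H_d)+\tilde n\|^2}{(1-\delta)M},\ 4\beta\Big\}.$$

*Proof:* As in [1], the feasibility of $H_d$ and the triangle inequality give

$$\|\mathcal A_{\mathcal S}(\hat H-H_d)\|\le2\|y-\mathcal A_{\mathcal S}(H_d)\|.$$

Applying (12) to $\hat H-H_d$ gives the first bound. The second follows from $\|\hat H-H_d\|_F\le2\sqrt\beta$. ∎

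*Remark 5:* The second bound is printed as $2\beta$ in [1]. The value $4\beta$ is attained when $\|H_d\|_F^2=\beta$ and $y=-\mathcal A_{\mathcal S}(H_d)$, since then $\hat H=-H_d$.

## VI. Conclusions

For independent random phases, the concentration bound and the RIP follow from a multinomial expansion and one average over a product of two balls. The proof needs no net, chaining, or comparison with another ensemble, and it improves the constants of [1]. For the rank-one signals of a hybrid array, the two-sided statement is false. The lower isometry bound, and with it the estimation error bound, holds once the number of channel uses is a large enough multiple of $N_t+L(N_r+N_t)/N$.

## Appendix: Proof of Theorem 2

By (11), $Kt^2\ge4N_t$ and $Mt^2\ge4D$. Define

$$\Sigma_f=\frac1K\sum_kf_kf_k^*,\qquad\Sigma_w=\frac1M\sum_{k,i}w_{k,i}w_{k,i}^*,$$

and put $\eta_f=\|\Sigma_f-I\|$ and $\eta_w=\|\Sigma_w-I\|$. These are the RIP constants of independent models for matrices with one column. By (10),

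$$\Pr(\eta_f\ge8t)\le2e^{4(N_t+1)-4Kt^2},\qquad\Pr(\eta_w\ge8t)\le2e^{4(N_r+1)-4Mt^2}, \tag{13}$$

and each bound is at most $2e^{-Kt^2}$. Introduce the quadratic form

$$P(H)=\frac1M\sum_{k,i}\big(\|Hf_k\|^2-|w_{k,i}^*Hf_k|^2\big),$$

and let $\Delta=\max_{\mathcal R}P\ge0$. For $H\in\mathcal R$ with $\|H\|_F=1$,

$$\|\hat{\mathcal A}(H)\|^2=\operatorname{tr}(H\Sigma_fH^*)-P(H)\ge1-\eta_f-\Delta. \tag{14}$$

It remains to bound $\Delta$.

*1) Transmit vectors.* Let $\phi(a)=a^2$ for $0\le a\le1/2$ and $\phi(a)=a-1/4$ for $a\ge1/2$. This function is convex and increasing, and $\phi(a)\le\min(a,a^2)$. Hence

$$\Psi(v)=\sum_k\phi\big(t|v^*f_k|^2\big)$$

is convex. Let $v_0$ maximize $\Psi$ on the unit ball of $\mathbb C^{N_t}$, and let $h$ be uniform on that ball. The vector $v_0+h$ has mean $v_0$, and its density is at most $4^{N_t}$ times that of $2h$. Jensen's inequality gives

$$e^{\Psi(v_0)}\le4^{N_t}E_he^{\Psi(2h)}.$$

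For fixed $h$, put $Y=|h^*f_1|^2$ and $s=4t<1/8$. The inequality $e^{\phi(a)}\le1+a^2e^a$ and the moment bound in Lemma 1 give

$$Ee^{\phi(sY)}\le1+\sum_{u\ge0}\frac{(u+2)!}{u!}s^{u+2}=1+\frac{2s^2}{(1-s)^3}\le1+3s^2\le e^{48t^2}.$$

By independence of the $f_k$, we get $Ee^{\Psi(v_0)}\le4^{N_t}e^{48Kt^2}\le e^{49Kt^2}$. Thus $\Psi(v_0)\le50Kt^2$, except with probability at most $e^{-Kt^2}$.

If $\|H\|_F\le1$, then $H^*H$ is a convex combination of matrices $vv^*$ with $\|v\|\le1$. On the event just described, the convexity of $\phi$ therefore yields

$$\sum_k\phi\big(t\|Hf_k\|^2\big)\le50Kt^2\qquad\text{for all }H\in\mathcal R. \tag{15}$$

*2) A fixed channel.* Condition on transmit vectors satisfying (15), and write $E_w$ for the expectation over the receive vectors. For a phase vector $w$, a unit vector $x$, and $a\ge0$,

$$Ee^{-a|w^*x|^2}\le e^{\phi(a)-a}.$$

For $a\le1/2$, this is (5). For larger $a$, the left side is nonincreasing and the right side is constant. Apply this to each observation with $Hf_k\ne0$, taking $x=Hf_k/\|Hf_k\|$ and $a=t\|Hf_k\|^2$. Independence and (15) give

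$$E_we^{tMP(H)}\le e^{50Mt^2}\qquad\text{for each }H\in\mathcal R. \tag{16}$$

*3) Averaging.* Choose $(U_0,V_0)\in\mathcal B$ with $P(U_0V_0^*)=\Delta$, and define $\tilde U,\tilde V$ as in Lemma 2. The identity (8) holds for every quadratic form, and for $P$ we can evaluate its error terms.

The matrices $U$ and $V$ are independent, and their distributions are invariant under multiplication by unitary matrices on either side. Each therefore has uncorrelated entries with a common variance. Call these variances $\sigma_U^2$ and $\sigma_V^2$, and note that $LN_t\sigma_V^2=E_{\mathcal B}\|V\|_F^2\le1$.

Since $\|w_{k,i}\|^2=N_r$, every $z\in\mathbb C^L$ satisfies

$$E_{\mathcal B}|w_{k,i}^*Uz|^2=N_r\sigma_U^2\|z\|^2=E_{\mathcal B}\|Uz\|^2.$$

Hence $E_{\mathcal B}P(UV_0^*)=E_{\mathcal B}P(UV^*)=0$. Likewise, $E_{\mathcal B}[V^*f_kf_k^*V]=N_t\sigma_V^2I$. Using $\|U_0\|_F^2\le L$, we obtain

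$$|E_{\mathcal B}P(U_0V^*)|=N_t\sigma_V^2\,\big|\operatorname{tr}\big(U_0^*(I-\Sigma_w)U_0\big)\big|\le\eta_w.$$

Now (8) gives

$$E_{\mathcal B}P(\tilde U\tilde V^*)\ge\frac{1296\Delta-36\eta_w}{2401}\ge\frac{\Delta-\eta_w}2.$$

By Jensen's inequality, (7), Fubini's theorem, and (16),

$$E_we^{tM(\Delta-\eta_w)/2}\le49^De^{50Mt^2}\le e^{51Mt^2}.$$

Thus $\Delta\le\eta_w+104t$, except with conditional probability at most $e^{-Mt^2}\le e^{-Kt^2}$.

The exceptional events in (13), Step 1, and Step 3 have total probability at most $6e^{-Kt^2}$. Outside them, $\eta_f+\Delta\le120t=\delta$, and (14) proves (12). ∎
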